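# Optimal Query Complexity of Mode Estimation from Noisy Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ samples from a density of intrinsic dimension $d$, the point with the smallest $k$-NN distance estimates the mode to accuracy about $n^{-1/(d+4)}$. Singhal, Pirojiwala and Karamchandani compute this point through two noisy distance oracles, using at least $n(n-1)$ queries. For both oracles, we determine up to constant factors how many queries this accuracy requires. With random coordinate queries the answer is $\Theta(n)$. With additive noise and data in an unknown subspace, it is $\Theta(n^{6/5})$ for $d=1$, $\Theta(n\log n\log\log n)$ for $d=2$, and $\Theta(n)$ for $d\ge3$. With additive noise and data on an unknown manifold of bounded curvature, it is $\Theta(n+n^{8/(d+4)})$. The bounds do not depend on the ambient dimension and are also tight in the error probability. The lower bounds hold for all adaptive algorithms, even with unlimited samples.

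## I. Introduction

Many estimators use a dataset only through its pairwise distances, and in applications these distances are often measured with noise. Singhal, Pirojiwala and Karamchandani [1] introduced the problem of mode estimation in this setting. They considered two oracles. The first returns the squared difference of two points along a random coordinate. The second returns their squared distance plus noise.

The algorithm of [1] identifies the sample point with the smallest $k$-th nearest neighbor ($k$-NN) distance. This point is of interest because it estimates the mode of the underlying density at the minimax rate $n^{-1/(d+4)}$, up to logarithms [2]. The algorithm queries every pair at least once, and the lower bound in [1] concerns only a subroutine. This leaves open the question that motivates the model: how many noisy distance queries are needed to estimate the mode as accurately as with exact data?

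We answer this question up to constant factors. The goal is to return a sample point close to the true mode, which need not be the exact $k$-NN minimizer. Table I gives the result.

| Oracle and support | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Random coordinate, subspace or manifold | $n$ | $n$ | $n$ | $n$ |
| Additive noise, subspace | $n^{6/5}$ | $n\log n\log\log n$ | $n$ | $n$ |
| Additive noise, manifold | $n^{8/5}$ | $n^{4/3}$ | $n^{8/7}$ | $n$ |

*Table I. Order of the number of queries necessary and sufficient for error $O(n^{-1/(d+4)})$ with probability $0.9$.*

Our contributions are the following.

*(a)* We give a sequential algorithm that attains every entry of Table I using $n$ sample points. It rests on a subroutine that simulates one term of a kernel density estimate, and that discards most points after a few queries.

*(b)* We prove matching lower bounds for arbitrary adaptive algorithms. They show that the two oracles, which share one analysis in [1], have different complexities. They also show that curvature moves the critical dimension for additive noise from two to four.

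*(c)* We show that adaptivity is necessary. Under additive noise, a list of queries fixed in advance must have length $\Omega(n^{1+2/(d+4)})$ in every dimension.

The second row has a simple explanation. A fraction $r^d$ of the points lie at distance about $r$ from the mode, and ruling out one of them takes about $r^{-2}$ queries. Each dyadic scale therefore costs $r^{d-2}$ per sample. When $d=2$, all $\Theta(\log n)$ scales cost the same. A useful point must survive a test at each of them, which costs a further factor $\log\log n$. The main step of the lower bound, Lemma 8, shows that no stopping rule avoids either factor.

### A. Related work

With exact observations, the minimax rate for the mode is classical [3]. Arias-Castro, Qiao and Zheng [4] attain it in linear time by refining a histogram, and our outer loop follows the same coarse-to-fine plan.

Random coordinate queries were used for nearest neighbor problems in [5], [6], and additive noise in [7]. These works recover combinatorial features of a fixed dataset, at a cost governed by gaps between distances. Reconstruction of a manifold from passively observed noisy distances is studied in [8], [9]. Distant reference points, which we use as anchors, also help to measure short distances in [9].

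The closest statistical results concern a population of scalars, each of which can be measured repeatedly. Wang et al. [10] compare adaptive and non-adaptive estimation of its mean, quantiles and maximum. Our subspace case with $d=1$ is close to their setting. Related ideas appear in nested simulation [11], [12].

Several of our tools are borrowed. Lemma 2 is a version of the unbiased multilevel estimator of Blanchet and Glynn [13]. Randomized continuation after a failed test is the standard "Russian roulette" device, and Nguyen [12] combines the two for scalar problems. The reduction from interleaved sampling to one stream at a time follows Lee and Valiant [14]. Iterated logarithms in lower bounds for sequential tests go back to Farrell [15].

## II. Problem Formulation

As in [1], equip $\mathbb R^m$ with the norm $\|x\|^2=\frac1m\sum_px_p^2$ and its inner product, and write $D(x,y)=\|x-y\|^2$. The closed ball is $B(x,r)$. The usual Euclidean norm on auxiliary spaces is $|\cdot|$.

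The points $X_1,X_2,\dots$ are drawn independently from an unknown distribution $\mu$. Fix $d\ge1$ and $b\ge1$. We assume that $\mu$ has a density $f$ with respect to volume on an unknown $d$-dimensional submanifold $M\subset\mathbb R^m$, with tangent spaces $T_x$, and that the following conditions hold.

**(G) Bounded curvature.** For each $x\in M$ there is a $C^2$ map $g_x:\{u\in T_x:\|u\|<1/b\}\to T_x^\perp$ with $g_x(0)=0$, $\nabla g_x(0)=0$ and $\|\nabla^2g_x\|\le b$. Inside the open ball of radius $1/b$ about $x$, the set $M$ coincides with $\{x+u+g_x(u)\}$.

**(P) Quadratic peak.** The set $S=\{f>0\}$ has diameter at most $1$. There is a mode $x^\star\in M$ with $f^\star=f(x^\star)\in[1/b,b]$ such that
$$f(x)\ge f^\star-b\|x-x^\star\|^2\ \text{ on }M,\qquad f(x)\le f^\star-\|x-x^\star\|^2/b\ \text{ on }S.$$

These distributions form the *curved class*. The *flat class* is the subclass in which $M$ is an affine subspace. Ordinary densities on $\mathbb R^d$ correspond to the flat class with $m=d$.

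An algorithm sees the points only by querying pairs of distinct indices $(i,j)$.

**Sampling Model 1.** Here $S\subset[-\frac12,\frac12]^m$. The response is $([X_i]_p-[X_j]_p)^2$ for a fresh uniform coordinate $p$.

**Sampling Model 2.** The response is $D(X_i,X_j)+\eta$ for fresh $\eta\sim N(0,\sigma^2)$, where $\sigma>0$ is fixed. Our upper bounds also hold for any fresh, centered, $\sigma$-sub-Gaussian noise, whose law may depend on the pair.

An algorithm is *$(\varepsilon,\delta)$-correct* for a class if, for every $\mu$ in the class, it stops almost surely and returns an index $\hat\imath$ with $\Pr(\|X_{\hat\imath}-x^\star\|\le\varepsilon)\ge1-\delta$. It knows the class, the model and $d,b,\sigma$. Let $Q^\star(\varepsilon,\delta)$ be the infimum, over such algorithms, of the worst-case expected number of queries.

Put $\lambda(t)=\log(t+16)\log\log(t+16)$. The optimal number of queries per sample at resolution $h\le1$ will turn out to be of order
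$$\kappa(h)=\begin{cases}
1&\text{Model 1, either class},\\
1/h&\text{Model 2, flat, }d=1,\\
\lambda(1/h)&\text{Model 2, flat, }d=2,\\
1&\text{Model 2, flat, }d\ge3,\\
\max\{1,h^{d-4}\}&\text{Model 2, curved}.
\end{cases}$$
The positive constants $c,C$ may change from line to line. They depend only on $d,b,\sigma$.

### A. Preliminaries

**Lemma 1.** *We have $f\ge f^\star/2$ on $M\cap B(x^\star,1/(2b))$. For all $z\in M$ and $r>0$,*
$$\mu(B(z,r))\le Cr^d,\qquad \int\big(1+\|y-z\|/r\big)^{-d-1}\,d\mu(y)\le Cr^d. \tag{1}$$
*If $\|z-x^\star\|\le1/(4b)$ and $r\le1/(4b)$, then $\mu(B(z,r))\ge cr^d$.*

*Proof.* The first claim follows from (P). In the chart $y=z+u+g_z(u)$ we have $\|g_z(u)\|\le b\|u\|^2/2$, so $\|u\|\le\|y-z\|\le2\|u\|$. The Jacobian lies in $[1,1+C\|u\|^2]$. This gives both bounds on balls, the upper one being trivial for $r\ge1/(2b)$. Summing over dyadic shells bounds the integral. ∎

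Fix a smooth function $K_0:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For a vector $\xi$ of fixed dimension, let $K(\xi)=K_0(|\xi|^2)$.

The routine **Debias** estimates $K(\xi)$ from i.i.d. inputs $\xi_1,\xi_2,\dots$ with mean $\xi$. Let $\Delta_0=K(\xi_1)$. For $k\ge1$, let $\xi',\xi''$ be the means of two disjoint groups of $2^{k-1}$ inputs, and let
$$\Delta_k=K\Big(\frac{\xi'+\xi''}2\Big)-\frac{K(\xi')+K(\xi'')}2 .$$
Debias draws $k\ge0$ with probability $\pi_k\propto2^{-5k/4}$ and returns $V=\Delta_k/\pi_k$.

**Lemma 2.** *Debias uses at most $C$ inputs in expectation. If $\nu=\mathbb E|\xi_1-\xi|^3<\infty$, then $\mathbb EV=K(\xi)$ and $\mathbb EV^2\le C(1+\nu)$. If the coordinates of $\xi_1-\xi$ are $C$-sub-Gaussian, then $\mathbb EV^2\le Ce^{-c|\xi|^2}$.*

The proof is in Appendix A.

## III. Algorithm

The algorithm first draws a constant number of sample points $a_0,\dots,a_q$, called *anchors*. They define a linear map $A:\mathbb R^m\to\mathbb R^q$ by $(Au)_l=2\langle u,a_0-a_l\rangle$. This map is unknown to the algorithm, but
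$$(A(y-z))_l=D(y,a_l)-D(y,a_0)-D(z,a_l)+D(z,a_0).$$
Hence, for sample points $y$ and $z$, a constant number of queries gives one unbiased *measurement* of
$$\theta(y,z)=\big(A(y-z),\,D(y,z)\big)\in\mathbb R^{q+1}.$$

Call $z\in M$ *central* if $\|z-x^\star\|\le1/(8b)$.

**Lemma 3.** *For a sufficiently large constant $q$, the following holds with probability at least $0.99$. For every central $z$, every $u\in T_z$ and every $y\in S$,*
$$|Au|\ge\|u\|/(16b),\qquad c\|y-z\|\le|\theta(y,z)|\le C\|y-z\|.$$

When this holds, we call the anchors *good*. For a bandwidth $h$, Table II defines a kernel argument $\xi(y,z)$ and a block size $N_h$.

| Case | $\xi(y,z)$ | $N_h$ |
|---|---|---|
| Model 1 | $D(y,z)/h^2$ | $\lceil h^{-1}\rceil$ |
| Model 2, flat | $A(y-z)/h$ | $\lceil h^{-2}\rceil$ |
| Model 2, curved | $D(y,z)/h^2$ | $\lceil h^{-4}\rceil$ |

*Table II. Kernel arguments and block sizes.*

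The algorithm compares candidates $z$ through their local mass $I_h(z)=\int K(\xi(y,z))\,d\mu(y)$.

**Lemma 4.** *Suppose the anchors are good. There is $v\in[c,C]$ such that, for all $z\in S$ and $h\le1/(4b)$,*
$$f^\star-C\big(\|z-x^\star\|^2+h^2\big)\le\frac{I_h(z)}{vh^d}\le f^\star-\frac{\|z-x^\star\|^2}{2b}+Ch^2 .$$

Lemmas 3 and 4 are proved in Appendix B. The factor $v$ is common to all candidates, so the algorithm does not need to know it.

### A. ZoomMode

ZoomMode maintains a sample point within distance $R$ of the mode and halves $R$ at each stage. Its constants are chosen in the following order: $q$, a small $\gamma\le1/(4b)$, a small $h_0\le\gamma/(40b)$, a large $G_0$, and a large $C_\star$.

**Algorithm 1: ZoomMode$(\varepsilon)$**

1. Draw the anchors and a fresh point $z_0$. Set $J=\lceil\log_2(1/\varepsilon)\rceil$.
2. For $j=0,\dots,J-1$, set $R=2^{-j}$, $h=\gamma R$ and $G=G_0(J-j)^2$, and do the following.
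   - Draw $\lceil GR^{-d}\rceil$ fresh points. Query each against $z_j$ exactly $\lceil GR^{-4}\rceil$ times, and keep it as a candidate if its average response is at most $9R^2$.
   - If there are no candidates, or more than $G^2$, stop and return $z_j$.
   - Score each candidate $z$ by the average of $\lceil G^3h^{-d-4}\rceil$ independent calls to LocalMass$(z,h)$.
   - Let $z_{j+1}$ be a candidate with the highest score.
3. Return $z_J$.

If the number of queries ever reaches $C_\star\varepsilon^{-d-4}\kappa(\varepsilon)$, the algorithm stops and returns its current point.

### B. LocalMass

LocalMass draws one point $y$ and estimates its contribution to $I_h(z)$. A screening step ensures that the expensive call to Debias is made with probability only $O(h^d)$.

**Algorithm 2: LocalMass$(z,h)$**

1. Draw a fresh point $y$ and set $W=1$. If $h>h_0$, go to step 3.
2. Screen $y$ as follows.
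   - *Model 1.* Query $(y,z)$ up to $N=\lceil C\log(1/h)\rceil$ times. Return $0$ as soon as a response exceeds $\sqrt h$. After $N$ queries, return $0$ if more than $c_0N/2$ responses exceed $\Lambda h^2$. The constants $c_0$ and $\Lambda$ are fixed in Section V.
   - *Model 2.* Let $L=\lfloor\log_2(1/h)\rfloor$, $\beta=2^{-d-2}$ and $\alpha_\ell=(1+\min\{\ell,L-\ell\})^{-2}$. For $\ell=1,\dots,L$, let $\hat\theta$ be the mean of $\lceil C4^\ell\log(2/\alpha_\ell)\rceil$ fresh measurements of $\theta(y,z)$. If $|\hat\theta|>2^{1-\ell}$, return $0$ with probability $1-\beta$, and otherwise multiply $W$ by $1/\beta$.
3. Run Debias, forming each input as the mean of $N_h$ fresh measurements of $\xi(y,z)$. Return $Z=WV$.

In Model 2, the constant in step 2 is chosen so that $\Pr(|\hat\theta-\theta|>2^{-\ell})\le\beta\alpha_\ell$.

## IV. Query Complexity of Algorithm 1

**Theorem 1.** *Fix $d\ge1$, $\sigma>0$ and a sufficiently large $b\ge b_0(d)$. For either model and either class, and for all $m>d$, $\varepsilon\le c$ and $\delta\le1/10$,*
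$$c\,\varepsilon^{-(d+4)}\kappa(\varepsilon)\log\frac1\delta\ \le\ Q^\star(\varepsilon,\delta)\ \le\ C\,\varepsilon^{-(d+4)}\kappa(\varepsilon)\log\frac1\delta .$$
*For the flat class, $m=d$ is also allowed. Algorithm 1 itself is $(\varepsilon,0.1)$-correct. It always uses at most $C\varepsilon^{-(d+4)}$ points and $C\varepsilon^{-(d+4)}\kappa(\varepsilon)$ queries.*

Taking $\varepsilon=Cn^{-1/(d+4)}$ gives Table I.

*Proof.* The lower bound is Theorem 3. For the upper bound we use Theorem 2 of the next section, which bounds the mean, second moment and cost of LocalMass.

*One stage.* Suppose the anchors are good and $\|z_j-x^\star\|\le R$. We show that each of four failures has probability at most $C/G$.

1. *Some candidate is farther than $4R$ from $z_j$.* For $k\ge2$, a point at distance in $(2^kR,2^{k+1}R]$ is kept with probability at most $e^{-cG16^k}$. By (1), the expected number of such candidates is at most $CG\sum_{k\ge2}2^{kd}e^{-cG16^k}\le C/G$.
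2. *More than $G^2$ of the drawn points lie in $B(z_j,4R)$.* Their expected number is at most $CG$, so Markov's inequality applies.
3. *No candidate lies in $B(x^\star,h)$.* A point $y$ in this ball has $D(y,z_j)\le4R^2$ and is kept with probability at least $1/2$. By Lemma 1, this failure has probability at most $e^{-cG}$.
4. *None of the first three failures occurs, but some score differs from its mean by more than $h^{d+2}$.* Every candidate is then within $5R$ of $x^\star$, so it is central if $h\le h_0$. Theorem 2 and Chebyshev's inequality give probability at most $C/G^3$ for each of at most $G^2$ candidates.

If no failure occurs, every score is within $Ch^{d+2}$ of the corresponding $I_h(z)$. Compare the winner with a candidate in $B(x^\star,h)$. Lemma 4 gives $\|z_{j+1}-x^\star\|\le C_1h$. The constant $C_1$ comes only from Lemma 4 and the explicit bias bound in Theorem 2, so it does not depend on $\gamma$, $h_0$ or $G_0$. Choosing $\gamma\le1/(2C_1)$ gives $\|z_{j+1}-x^\star\|\le R/2$.

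*All stages.* The total probability of these failures is at most $\sum_jC/(G_0(J-j)^2)\le0.01$. Stage $j$ uses at most $CG^5h^{-d-4}$ points. Up to the first failure, it makes at most $CG^5h^{-d-4}\kappa(h)$ queries in expectation. We have $\kappa(h)\le C\kappa(\varepsilon)$ at every stage, and
$$\sum_{j<J}G^5h^{-d-4}\le C\varepsilon^{-d-4}\sum_{i\ge1}i^{10}2^{-5i}\le C\varepsilon^{-d-4}.$$
For large $C_\star$, Markov's inequality shows that the budget is reached before any failure with probability at most $0.01$. Including the event that the anchors are not good, the error probability is at most $0.03$.

*Arbitrary $\delta$.* Repeat the following round until a point is accepted. Run ZoomMode$(\varepsilon/10)$ independently $N'+1$ times, where $N'=\lceil C\log(1/\delta)\rceil$, and call the outputs $y_0,\dots,y_{N'}$. For each $i\ge1$, use $\lceil C\varepsilon^{-4}\rceil$ queries to estimate $D(y_0,y_i)$ within $\varepsilon^2/10$ with probability $0.9$. Count a vote if the estimate is at most $\varepsilon^2/2$. Accept $y_0$ if it receives more than $N'/2$ votes.

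Given $y_0$, the votes are independent. Each has probability at least $0.8$ if $\|y_0-x^\star\|\le\varepsilon/10$, and at most $0.2$ if $\|y_0-x^\star\|>\varepsilon$. By Hoeffding's inequality, a round accepts with probability at least $1/2$, and accepts an incorrect point with probability at most $\delta/2$. There are thus at most two rounds in expectation, and the error probability is at most $\delta$. ∎

## V. Bounds on Algorithm 2

**Theorem 2.** *Suppose the anchors are good, $z\in S$ and $h\le1/(4b)$. If $h\le h_0$, suppose also that $z$ is central. Then LocalMass$(z,h)$ makes at most $C\kappa(h)$ queries in expectation, and its output satisfies*
$$(1-h^2)I_h(z)\le\mathbb EZ\le I_h(z),\qquad \mathbb EZ^2\le Ch^d .$$

For Model 1 we need the following lemma, proved in Appendix C. It says that the noise of a coordinate query shrinks with the distance being measured. This is why the two models differ.

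**Lemma 5.** *In Model 1, let $z$ be central, let $y\in S\setminus\{z\}$, and put $\rho=\|y-z\|$. There is a constant $c_0>0$ such that the response $Y$ to the query $(y,z)$ satisfies*
$$\Pr(Y>t\rho^2)\le C/t^2\quad\text{for all }t>0,\qquad \Pr(Y>\rho^2/2)\ge c_0 .$$

*Proof of Theorem 2.* If $h>h_0$, then $W=1$, and both $N_h$ and the third moment of the inputs are bounded by constants. Lemma 2 gives all three claims.

Now let $h\le h_0$ and $\rho=\|y-z\|$. Set $W=0$ when screening returns $0$. Step 3 uses fresh queries, so given $y$ we may regard $W$ and $V$ as independent, with $Z=WV$.

**Model 2.** Given $y$, the weight $W$ is a product of $L$ independent factors, one for each level. Say that level $\ell$ *flags* $y$ if $|\hat\theta|>2^{1-\ell}$. The factor is $1$ if there is no flag. If there is a flag, it is $1/\beta$ with probability $\beta$ and $0$ otherwise. Every factor has mean $1$, so $\mathbb EZ=I_h(z)$.

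The second moment of a factor is always at most $1/\beta$. If $|\theta|\le2^{-\ell}$, a flag has probability at most $\beta\alpha_\ell$, and the second moment is at most $1+\alpha_\ell$. At most $1+\log_2(1+|\theta|/h)$ levels have $|\theta|>2^{-\ell}$, and $\sum_\ell\alpha_\ell\le C$. Lemma 3 therefore gives
$$\mathbb E[W^2\mid y]\le C(1+\rho/h)^{d+2}.$$
By the choice of $N_h$, the centered inputs to Debias are $C$-sub-Gaussian. For both classes, $|\xi|\ge c\rho/h-1$. Lemma 2 now gives $\mathbb E[Z^2\mid y]\le C(1+\rho/h)^{-d-1}$, and (1) gives $\mathbb EZ^2\le Ch^d$.

For the cost, note that a level $i$ with $|\theta|>3\cdot2^{-i}$ is survived with probability at most $2\beta=2^{-d-1}$. Since $c\rho\le|\theta|\le C$, at least $\log_2(2^\ell\rho)-C$ of the first $\ell$ levels are of this kind. So $y$ survives the first $\ell$ levels with probability at most $C(1+2^\ell\rho)^{-d-1}$. By (1), the average of this probability over $y$ is at most $C2^{-d\ell}$. The expected number of queries is thus at most
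$$C\sum_{\ell=1}^L2^{(2-d)\ell}\log\big(2+\min\{\ell,L-\ell\}\big)+Ch^dN_h .$$
The sum is $O(1/h)$ for $d=1$, $O(\lambda(1/h))$ for $d=2$, and $O(1)$ for $d\ge3$. The last term is $O(h^{d-2})$ for the flat class and $O(h^{d-4})$ for the curved class. The total is $O(\kappa(h))$ in every case.

**Model 1.** By Lemma 5, we can choose $\Lambda\ge1$ so that $\Pr(Y>\Lambda h^2)\le c_0/4$ whenever $\rho\le h$. The same probability is at least $c_0$ whenever $\rho^2\ge2\Lambda h^2$. Choose the constant in $N$ large. Hoeffding's inequality and Lemma 5 then give
$$\Pr(W=0\mid y)\le CNh^3+h^{d+6}\le h^2\qquad\text{if }\rho\le h,$$
$$\Pr(W=1\mid y)\le h^{d+6}\qquad\text{if }\rho^2\ge2\Lambda h^2 .$$
The term $CNh^3$ accounts for a response above $\sqrt h$, and the bound by $h^2$ holds because $h_0$ is small. The kernel vanishes for $\rho>h$, so the first line proves the claim about $\mathbb EZ$.

Suppose $\rho^2<2\Lambda h^2$. Integrating the tail bound of Lemma 5 and using $Y\le1$ gives $\mathbb EY^2\le Ch^4\log(1/h)$ and $\mathbb EY^3\le Ch^4$. Rosenthal's inequality, applied to the mean $\bar Y$ of $N_h$ responses, yields
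$$\mathbb E|\bar Y-\rho^2|^3\le C\Big[(\mathbb EY^2/N_h)^{3/2}+\mathbb EY^3/N_h^2\Big]\le Ch^6 .$$
Hence $\nu\le C$ in Lemma 2. For all other $y$ we have $\nu\le h^{-6}$. It follows that $\mathbb EZ^2\le Ch^d+Ch^{d+6}h^{-6}\le Ch^d$.

If $\rho^2\ge2\sqrt h$, each response ends the screening with probability at least $c_0$, so screening costs at most $1/c_0$ in expectation. The remaining points have mass at most $Ch^{d/4}$. Step 3 is reached with probability at most $Ch^d$. The total expected cost is at most $1/c_0+Ch^{d/4}N+Ch^dN_h\le C$. ∎

## VI. Lower Bound on Query Complexity

**Theorem 3.** *Under the hypotheses of Theorem 1,*
$$Q^\star(\varepsilon,\delta)\ge c\,\varepsilon^{-(d+4)}\kappa(\varepsilon)\log(1/\delta).$$
*In Model 2, an $(\varepsilon,\delta)$-correct algorithm whose queries are fixed in advance needs at least $c\,\varepsilon^{-(d+6)}\log(1/\delta)$ queries, even for the flat class.*

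*Proof.* **Step 1: the instances.** For $k\in\{d,d+1\}$ with $k\le m$, embed $\mathbb R^k$ isometrically in $\mathbb R^m$ by sending the basis vectors to multiples of the indicators of disjoint blocks of $\lfloor m/k\rfloor$ coordinates. The multiples are at most $\sqrt{2k}$. With $w=1/(4(d+1))$, the cube $\Omega=[-w,w]^d$ is therefore mapped into $[-\frac12,\frac12]^m$.

Let $f_0(u)=\varphi-|u|^2$ on $\Omega$, where $\varphi$ normalizes the integral to $1$. Then $1\le f_0\le C$ on $\Omega$, and the mode is $0$.

Let $e$ be any $C^2$ function supported in $H=\{|u|\le h\}$, where $h\le w/2$, with $\|\nabla^2e\|\le1$. Then $|e|\le h^2$ and $|\nabla e(0)|\le h$. The Hessian of $F=f_0+e$ lies between $-3I$ and $-I$. Its maximizer $u^\star$ therefore satisfies
$$\tfrac13|\nabla e(0)|\le|u^\star|\le h,\qquad \tfrac12|u-u^\star|^2\le F(u^\star)-F(u)\le\tfrac32|u-u^\star|^2\quad(u\in\Omega). \tag{2}$$
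These inequalities give (P) for $b\ge b_0(d)$. Outside $\Omega$ the lower bound required by (P) is negative, because there $|u-u^\star|\ge w/2$.

For the flat class, take $f_1=f_0+e$ with $e(u)=h^2(\partial_1\Psi)(u/h)$. Here $\Psi$ is a fixed smooth function supported in the unit ball, with $\|\nabla^2\partial_1\Psi\|\le1$ and $\partial_1^2\Psi(0)\ne0$. Since $\int e=0$, the function $f_1$ is a density. Choose $h=C\varepsilon$ so that $|u^\star|\ge4\varepsilon$.

Write $U_i\in\Omega$ for the coordinates of $X_i$. Fix a correct algorithm, and let $Q$ be its expected number of queries under $f_0$. We may assume $Q<\infty$.

**Step 2: separating the two points in a query.** Give each point $i$ a *tape* of entries that are i.i.d. given $U_i$, independently across points. On an *exact tape*, every entry equals $U_i$. On a *coin tape*, each entry is a vector in $\{\pm1\}^d$ with independent coordinates and mean $U_i$.

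A query in either model can be simulated by reading two entries of exact tapes. In Model 2, coin tapes suffice, as we prove in Appendix D.

**Lemma 6.** *A Model 2 response for $(i,j)$ can be simulated exactly from unread entries of the coin tapes of $i$ and $j$. For every value of $(U_i,U_j)$, the simulation reads at most $C$ entries in expectation.*

Run the algorithm on simulated responses. Then read $N_1=\lceil C\varepsilon^{-2}\log(1/\delta)\rceil$ further entries of tape $\hat\imath$, so that their mean is at distance less than $\varepsilon$ from $U_{\hat\imath}$ with probability $1-\delta$. Comparing the norm of this mean with $2\varepsilon$ distinguishes $f_0$ from $f_1$ with error at most $2\delta$.

Let $P_0,P_1$ be the laws, under $f_0$ and $f_1$, of the internal randomness together with all entries read. By data processing, with $\mathrm{kl}$ the binary relative entropy,
$$\mathrm{KL}(P_0,P_1)\ge\mathrm{kl}(1-2\delta,2\delta)\ge c\log(1/\delta). \tag{3}$$
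If $\tau_i$ is the number of entries read from tape $i$, then $\sum_i\mathbb E\tau_i\le CQ+N_1$. Here and below, unmarked expectations are under $f_0$.

**Step 3: one tape at a time.** For a prefix $s$ of a tape, let $\zeta(s)=\mathbb E[e(U)/f_0(U)\mid s]$. Then $|\zeta|\le h^2\le1/2$, and $\zeta=0$ on the empty prefix. Let $s_i$ be the prefix read from tape $i$. The rule that selects the next tape is the same under both hypotheses, so
$$\frac{dP_1}{dP_0}=\prod_i\big(1+\zeta(s_i)\big).$$
Condition on the internal randomness and on all tapes other than $i$. These are independent of $U_i$ and its tape, and $\tau_i$ becomes a stopping time for tape $i$. Since $\zeta$ is a bounded martingale along the tape, $\mathbb E\zeta(s_i)=0$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\mathrm{KL}(P_0,P_1)\le\sum_i\mathbb E\,\zeta(s_i)^2. \tag{4}$$
The sum and the expectation may be exchanged because $\sum_i\mathbb E\tau_i<\infty$. The next lemma, proved in Appendices E and F, bounds each term.

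**Lemma 7.** *Let $U\sim f_0$, let $\tau$ be a stopping time for its tape with $\mathbb E\tau<\infty$, and let $s$ be the stopped prefix.*

*(a) For either kind of tape, $\mathbb E\zeta(s)^2\le Ch^{d+4}\,\mathbb E\tau$.*

*(b) For a coin tape, $\mathbb E\zeta(s)^2\le Ch^6\,\mathbb E[\tau\mathbf 1\{U\in H\}]$.*

*(c) For a coin tape with $d=2$, $\mathbb E\zeta(s)^2\le Ch^6\,\mathbb E\tau/\lambda(1/h)$.*

Use (a) with exact tapes whenever $\kappa\equiv1$. For the flat class in Model 2, use (b) when $d=1$ and (c) when $d=2$. In each case, (3) and (4) give
$$c\log(1/\delta)\le Ch^{d+4}(Q+N_1)/\kappa(h).$$
The contribution of $N_1$ is $O(\varepsilon^3\log(1/\delta))$, which is absorbed by the left side for small $\varepsilon$. This proves the first claim, except for the curved class in Model 2 with $d\le3$.

Now suppose the queries are fixed in advance and point $i$ occurs in $n_i$ of them. Lemma 6 gives
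$$\mathbb E[\tau_i\mathbf 1\{U_i\in H\}]\le Ch^dn_i+N_1\Pr(\hat\imath=i).$$
Part (b) yields $c\log(1/\delta)\le Ch^6(h^dQ+N_1)$, which proves the second claim.

**Step 4: the curved class.** It remains to prove $Q\ge c\,\varepsilon^{-8}\log(1/\delta)$ in Model 2. For this we keep the law of the $U_i$ fixed and bend the manifold.

Fix a smooth $\Gamma$ supported in the unit ball with $\Gamma(u)=u_1+u_1^2/2$ near $0$. Put $g(u)=\alpha h^2\Gamma(u/h)$ for a small constant $\alpha>0$. With $U_i\sim f_0$, compare the instances $X_i=(U_i,0)$ and $X_i=(U_i,g(U_i))$ in $\mathbb R^{d+1}$.

For small $\alpha$ we have $\|\nabla^2g\|\le1$ and $|\nabla g|\le1/10$. By the inverse function theorem, the graph of $g$ then satisfies (G) for $b\ge b_0(d)$. The density of the second instance with respect to volume is $f_0+e$, where now
$$e=f_0\cdot\big[(1+|\nabla g|^2)^{-1/2}-1\big].$$
The derivatives of order $j\le2$ of $|\nabla g|^2$ are $O(\alpha^2h^{2-j})$, so $\|\nabla^2e\|\le1$ for small $\alpha$. Near $0$ we have $|\nabla g|^2=\alpha^2(h+u_1)^2$, which gives $|\nabla e(0)|\ge\alpha^2h/2$.

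Distances on the graph are within a factor $2$ of distances in $u$. So (2) gives (P), and $|u^\star|\ge4\varepsilon$ for $h=C\varepsilon$. The event $\{|U_{\hat\imath}|\le\varepsilon\}$ thus has probability at least $1-\delta$ in the first instance and at most $\delta$ in the second.

Given all the $U_i$, the means of a response in the two instances differ by $(g(U_i)-g(U_j))^2\le Ch^4$. By the chain rule, the two joint laws of the $U_i$ and the transcript have divergence at most $Ch^8Q/\sigma^2$. By data processing, this divergence is at least $c\log(1/\delta)$. ∎

The manifolds in Step 4 have bounded curvature, but their third derivatives grow as $\varepsilon\to0$. We do not determine the Model 2 complexity for uniformly smoother manifolds of dimension at most three.

## Appendix A: Proof of Lemma 2

The expected number of inputs is $\sum_k2^k\pi_k<\infty$.

For $k\ge1$, the linear terms in the Taylor expansion of $\Delta_k$ cancel. Since $K$ is also bounded,
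$$\Delta_k^2\le C\min\{1,|\xi'-\xi''|^4\}\le C|\xi'-\xi''|^3 .$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb E\Delta_k^2\le C\nu2^{-3k/2}$. Therefore
$$\mathbb EV^2=\sum_k\mathbb E\Delta_k^2/\pi_k\le C(1+\nu).$$
Let $\bar\xi_k$ be the mean of $2^k$ inputs. The sum $\sum_{i\le k}\mathbb E\Delta_i$ telescopes to $\mathbb EK(\bar\xi_k)$, which tends to $K(\xi)$. Hence $\mathbb EV=K(\xi)$.

In the sub-Gaussian case, only $|\xi|>2$ needs a further argument. Then $\Delta_k=0$ unless $\xi'$ or $\xi''$ is at distance at least $|\xi|/2$ from $\xi$. This event has probability at most $Ce^{-c|\xi|^2}$. Also $\mathbb E|\xi'-\xi''|^6\le C2^{-3k}$. By Cauchy–Schwarz, $\mathbb E\Delta_k^2\le C2^{-3k/2}e^{-c|\xi|^2}$. The same bound holds for $k=0$, since $\Delta_0=0$ unless $|\xi_1|\le1$. Dividing by $\pi_k$ and summing finishes the proof. ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $t=1/(16b)$ and $M'=M\cap B(x^\star,1/(4b))$. Take a maximal $(t/4)$-separated subset of $M'$. By Lemma 1 it has at most $C$ points, and the ball of radius $t/4$ about each has mass at least $c$. For a large constant $q$, all these balls contain an anchor with probability at least $0.99$. Every point of $M'$ is then within $t/2$ of an anchor.

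Let $z$ be central and let $u\in T_z$ be a unit vector. The two points $z\pm tu+g_z(\pm tu)$ lie in $M'$. Choose anchors $a_\pm$ within $t/2$ of them. Then $\langle u,a_+-a_-\rangle\ge2t-t=t$, so one of the numbers $|2\langle u,a_0-a_\pm\rangle|$ is at least $t$. This proves $|Au|\ge t$.

Now let $y\in S$ and $\rho=\|y-z\|\le1$. Since $\|A\|\le2\sqrt q$, we have $|\theta|\le C\rho$. If $\rho\le t/(2b\sqrt q)$, write $y=z+u+g_z(u)$. Then
$$|A(y-z)|\ge t\|u\|-b\sqrt q\,\|u\|^2\ge t\rho/4 .$$
For larger $\rho$, we have $|\theta|\ge D(y,z)=\rho^2\ge c\rho$. ∎

*Proof of Lemma 4.* In every case $K(\xi(y,z))$ vanishes unless $\|y-z\|\le16bh$. We claim that
$$\int_MK(\xi(y,z))\,d\mathrm{vol}(y)=vh^d\big(1+O(h^2)\big). \tag{5}$$
For the flat class in Model 2, this holds without the error term, with $v=\int_{T_{x^\star}}K(Au)\,du$. Lemma 3 gives $c\le v\le C$.

In the other cases, use the chart at $z$. For $\|u\|\le h$ we have $D(y,z)=\|u\|^2+O(h^4)$, and the Jacobian is $1+O(h^2)$. This gives (5) with $v=\int_{\mathbb R^d}K(|u|^2)\,du$.

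Put $r=\|z-x^\star\|$. For $y\in M$ in the support of the kernel, (P) and the triangle inequality give
$$f^\star-C(r^2+h^2)\le f(y)\le f^\star-r^2/(2b)+Ch^2 .$$
The upper bound holds for $y\notin S$ as well, since $0<f(z)\le f^\star-r^2/b$. Integrating against the kernel and using (5) proves the lemma. ∎

## Appendix C: Proof of Lemma 5

Put $s=2/\sqrt t$. If $s\ge1/(8b)$, the tail bound holds after enlarging $C$. If $s\le\rho$, then $t\rho^2\ge4>Y$ and the probability is zero. So assume $\rho<s<1/(8b)$.

Write $y=z+u+g_z(u)$. Extend $u$ to $u'=su/\|u\|$ and let $x=z+u'+g_z(u')$. Then $x\in M\cap B(x^\star,1/(2b))\subset S$, so every coordinate of $x-z$ has absolute value at most $1$. We can write
$$y-z=\frac{\|u\|}s(x-z)+r,\qquad r=g_z(u)-\frac{\|u\|}sg_z(u'),\qquad \|r\|\le b\rho s .$$
Hence $|y_p-z_p|\le\rho/s+|r_p|$. The event $Y>t\rho^2=4\rho^2/s^2$ forces $|r_p|>\rho/s$. By Markov's inequality over the uniform coordinate $p$, its probability is at most $b^2s^4=16b^2/t^2$.

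For the second claim, the tail bound gives $\mathbb E[Y\mathbf 1\{Y>t_0\rho^2\}]\le\rho^2/4$ for a large constant $t_0$. Therefore
$$\rho^2=\mathbb EY\le\rho^2/2+t_0\rho^2\Pr(Y>\rho^2/2)+\rho^2/4,$$
and we may take $c_0=1/(4t_0)$. ∎

## Appendix D: Proof of Lemma 6

Read entries $x,x'$ from tape $i$ and $y,y'$ from tape $j$. The dot product $(x-y)\cdot(x'-y')$ lies in $[-4d,4d]$ and has mean $D=|U_i-U_j|^2$. We can therefore flip a coin with success probability $\vartheta=\frac12+D/(8d)$ using four entries. After an affine change of variable, it suffices to generate $N(\vartheta,s^2)$, where $s=\sigma/(8d)$.

We use rejection sampling. Write $t_\pm$ for the positive and negative parts of $t$. Propose $t$ from the density proportional to $\exp\big((t_+-t^2/2)/s^2\big)$, and accept with probability
$$\exp\Big(-\frac{t_+(1-\vartheta)+t_-\vartheta+\vartheta^2/2}{s^2}\Big).$$
The product of these two expressions is $\exp(-(t-\vartheta)^2/(2s^2))$. So an accepted value has the required law, and the overall acceptance probability is a positive constant that does not depend on $\vartheta$.

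The acceptance probability is a product of three factors $e^{-ap}$, where $a$ is known and $p\in\{1-\vartheta,\vartheta,\vartheta^2\}$. Each factor is realized in the standard way, as the event that a Poisson$(a)$ number of trials with success probability $p$ all fail. A trial needs at most two coin flips, and $\mathbb E|t|\le C$ under the proposal. Wald's identity bounds the expected number of entries read by $C$. ∎

## Appendix E: Proof of Lemma 7

*(a)* The event $\{\tau=0\}$ is deterministic, and on it $\zeta=0$. Otherwise $\mathbb E\tau\ge1$, and Jensen's inequality gives $\mathbb E\zeta^2\le\int e^2/f_0\le Ch^{d+4}$.

For a coin tape, let $p_u(s)$ be the probability of the prefix $s$ given $U=u$. Write $\Pr_u$ and $\mathbb E_u$ for the conditional law and expectation, and let $p(s)=\int f_0(u)p_u(s)\,du$. Then
$$\zeta(s)=\frac1{p(s)}\int_He(u)\,p_u(s)\,du. \tag{6}$$

*(b)* Since $e=\partial_1[h^3\Psi(u/h)]$, we may integrate (6) by parts. Cauchy–Schwarz and the bound $\int_Hp_u(s)\,du\le p(s)$ then give
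$$p(s)\,\zeta(s)^2\le Ch^6\int_H\frac{(\partial_1p_u(s))^2}{p_u(s)}\,du .$$
Sum over all stopped prefixes $s$. Under $\Pr_u$, the score $\partial_1\log p_u(s)$ is a stopped sum of i.i.d. centered terms with variance $1/(1-u_1^2)\le2$. Wald's second identity gives
$$\mathbb E\zeta^2\le Ch^6\int_H\mathbb E_u\tau\,du\le Ch^6\,\mathbb E[\tau\mathbf 1\{U\in H\}].$$

*(c)* Let $d=2$ and $|u|,|v|\le w/2$. For a prefix $s$ of length $t$,
$$\frac{p_{u+v}(s)+p_{u-v}(s)}2\ge\sqrt{p_{u+v}(s)\,p_{u-v}(s)}\ge e^{-2t|v|^2}p_u(s). \tag{7}$$
Indeed, coordinate $j$ of each entry contributes to $p_{u+v}p_{u-v}/p_u^2$ a factor $1-v_j^2/(1\pm u_j)^2\ge e^{-4v_j^2}$. For $t\ge1$, integrate (7) over the disc $|v|\le w/(2\sqrt t)$ and use $f_0\ge1$. This gives
$$p(s)\ge c\,p_u(s)/t. \tag{8}$$
By (6) and (8), the stopped prefix satisfies $|\zeta(s)|\le Ch^2\min\{1,h^2\tau\}$. Using (6) once more,
$$\mathbb E\zeta^2=\int_He(u)\,\mathbb E_u\zeta\,du\le Ch^8\sup_{u\in H}\sum_{0\le t<h^{-2}}{\Pr}_u(\tau>t).$$
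Lemma 8 below bounds each summand by $C\,\mathbb E\tau/\lambda(t)$. Splitting the sum at $t=1/h$ shows that $\sum_{t<h^{-2}}1/\lambda(t)\le Ch^{-2}/\lambda(1/h)$. This proves (c). ∎

## Appendix F: The Cost of Retaining a Point in Dimension Two

We keep the notation of Appendix E.

**Lemma 8.** *Let $d=2$, let $U\sim f_0$, and let $\tau$ be a stopping time for its coin tape. For every $|u|\le w/2$ and every integer $t\ge0$,*
$$\mathbb E\tau\ge c\,\lambda(t)\,{\Pr}_u(\tau>t).$$

*Proof.* For bounded $t$ the claim holds because either $\tau\equiv0$ or $\mathbb E\tau\ge1$. Put $\omega_j=\Pr_u(\tau>2^j)$, which is nonincreasing in $j$. It suffices to prove
$$\mathbb E\tau\ge c\,\omega_L\,L\log L$$
for all large $L$ with $\omega_L>0$. We use the inequality
$$\mathbb E\tau\ge\sum_{j=1}^L2^{j-1}\Pr(\tau>2^j). \tag{9}$$

Let $L'=\lfloor L/2\rfloor$. By (8), the $j$-th term of (9) is at least $c\,\omega_j$. If $\omega_{L'}\ge L\omega_L$, the first $L'$ terms already sum to at least $cL^2\omega_L$. We may therefore assume $\omega_{L'}<L\omega_L$.

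*At many scales, stopping is rare under $\Pr_u$.* Let $k=\lceil\log_2L\rceil$. Telescoping gives
$$\sum_{j=L'+k}^L\log\frac{\omega_{j-k}}{\omega_j}\le k\log\frac{\omega_{L'}}{\omega_L}\le k\log L .$$
The terms are nonnegative, so at most $k\sqrt L\log L$ of them exceed $L^{-1/2}$. For large $L$, at least $L/4$ indices $j$ in this range thus satisfy
$$\omega_j\ge(1-L^{-1/2})\,\omega_{j-k}.$$

Fix such a $j$, and put $t=2^j$ and $t'=2^{j-k}\le t/L$. Call a prefix $s$ of length $t'$ *stable* if $\tau>t'$ on $s$ and $\Pr_u(\tau\le t\mid s)\le2L^{-1/2}$. By Markov's inequality,
$$\sum_{s\text{ stable}}p_u(s)\ge\omega_{j-k}/2\ge\omega_L/2. \tag{10}$$

*At such a scale, a whole disc about $u$ is retained.* Let $|v|^2\le(\log L)/(8t)$. For large $L$ this implies $|v|\le w/2$, since $t\ge2^{L'}$. On at most $t$ fresh entries, the likelihood ratio of $u\pm v$ to $u$ has second moment under $\Pr_u$ at most
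$$\prod_{i=1}^2\Big(1+\frac{v_i^2}{1-u_i^2}\Big)^t\le e^{2t|v|^2}\le L^{1/4}.$$
By Cauchy–Schwarz, every stable $s$ satisfies
$${\Pr}_{u\pm v}(\tau\le t\mid s)\le\big(2L^{-1/2}L^{1/4}\big)^{1/2}\le1/2 .$$
Since $t'\le t/L$, we also have $e^{-2t'|v|^2}\ge1/2$. Applying (7) to the stable prefixes and using (10),
$${\Pr}_{u+v}(\tau>t)+{\Pr}_{u-v}(\tau>t)\ge\frac12\sum_{s\text{ stable}}\big(p_{u+v}(s)+p_{u-v}(s)\big)\ge\frac{\omega_L}4 .$$

Integrate over the disc of these $v$, whose area is $\pi(\log L)/(8t)$. Since $f_0\ge1$, we obtain $\Pr(\tau>t)\ge c\,\omega_L(\log L)/t$. At least $L/4$ terms of (9) are therefore each at least $c\,\omega_L\log L$, which proves the lemma. ∎
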